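# Limits of Denoising Binary Data under Strong Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk-jump sampling on the Boolean hypercube first samples data corrupted by random sign flips and then applies a denoiser. Bach and Saremi (2025) bounded the Wasserstein error of the second step by a multiple of the dimension $d$, and asked for sharper results under strong priors. We determine how far their bound can be improved. With $m$ measurements at noise parameter $\alpha$ and a prior of entropy $H$, their denoiser has error at most $H/(m\alpha\tanh\alpha)$ in every dimension, and we find the best constant for $m=1$. Our main lower bound shows that no other use of the noisy distribution and its scores gains more than a factor of two in the worst case, even when both are known to accuracy $e^{-o(d)}$. This factor tends to one for very noisy and for very informative measurements. Priors with $k$ atoms behave differently: at accuracy $\epsilon$, and up to an unavoidable term of order $d\epsilon$, the error can be made to decay as $\epsilon^{2/\log_2(2k)}$. We construct examples showing that this exponent is exact.

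## 1 Introduction

Suppose that a distribution $p$ on $\{-1,1\}^d$ is to be sampled, and that only a noisy version of it is accessible. This is the situation at the end of walk-jump sampling (Saremi and Hyvärinen, 2019; Saremi et al., 2024). In the binary version of Bach and Saremi (2025), each sign of $x\sim p$ is flipped with probability $\delta=1/(1+e^{2\alpha})$. Markov chains driven by score functions produce $m$ such noisy copies $y_1,\dots,y_m$ of one $x$ (the walk). The output is $\hat x=\operatorname{sign}\mathbb E[x|y_{1:m}]$ (the jump).

Even a perfect walk leaves the error of the jump. For $m=1$, the proof of their Lemma 2.3 gives
$$W(p,\text{law of }\hat x)\le\delta d,$$
where $W$ is the Wasserstein distance for the Hamming loss. This bound ignores $p$. At the high noise levels where their chains provably mix, it is close to $d/2$, which a uniformly random output also achieves. Their experiments show smaller errors for concentrated priors, and their conclusion lists sharper bounds for such "strong" priors as an open direction.

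There are two questions here. How much does a strong prior help the sign denoiser? And could another method do better? Optimality of the sign for the Hamming loss does not settle the second, because a sampler has to reproduce only the law of $x$, and not the $x$ behind the measurements.

### 1.1 Contributions

We first measure the strength of a prior by its entropy $H(p)$. Let $\Lambda=2m\alpha\tanh\alpha$. The sign denoiser has error at most $\kappa_mH(p)$, with $1\le\Lambda\kappa_m\le2$ (Lemmas 2.1 and 2.2). For $m=1$, its worst-case error over priors of entropy at most $B$ is asymptotically $\min\{\delta d,\kappa_1B\}$, with $\kappa_1$ in closed form (Proposition 2.4).

Our main lower bound applies to all samplers, with no limit on computation, that receive the noisy law and the scores up to an error $e^{-o(d)}$ (Proposition 3.1). For $B=o(d)$, their worst-case error is at least
$$(1-o(1))\max\{1,\,2-\sqrt{2\Lambda}\}\,B/\Lambda .$$
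The sign denoiser is therefore within a factor of two of optimal for all $\alpha$ and $m$, and it has the optimal constant as $\Lambda\to0$ and as $\Lambda\to\infty$. For $m=1$, the bound $\delta d$ is asymptotically optimal among all samplers, already for priors of entropy at most $\alpha^2d/2$.

We then consider priors with $k$ atoms, such as empirical distributions. Here high accuracy does help. For $\alpha\le1$ and accuracy $\epsilon$, the error can be reduced to order
$$d\epsilon+\frac{\log k}{m\alpha^2}\,\epsilon^{2/\log_2(2k)}.$$
Examples built from linear codes show that the exponent is exact. At high noise, they also show that the whole expression is optimal up to constants when $\epsilon$ is polynomial in $1/k$ (Propositions 3.3 and 3.4).

### 1.2 Related work

Gissler et al. (2026) improve the samplers of Bach and Saremi, and their results concern the walk. For Gaussian noise, Beyler and Bach (2025) compare denoisers in Wasserstein distance, and Jaffe et al. (2025) study denoisers with a constrained output law. We know of no earlier lower bound for general jumps on the hypercube.

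Lemma 2.1 uses the leave-one-out argument behind the area theorems of coding theory (Méasson et al., 2009). Our first examples rest on soft covering (Wyner, 1975; Cuff, 2013). Xun and Price (2026) and Chen and Wang (2026) also hide a random codebook behind approximate scores. They count queries when all noise levels are available, whereas we bound the error that remains with unlimited queries at a fixed total signal.

Noisy population recovery asks for the individual weights of a prior from samples with flipped bits. For $k$ atoms, De et al. (2016) obtain polynomial complexity with exponent $\tilde O(\tanh^{-4}\alpha)$. De et al. (2017) and Polyanskiy et al. (2017) treat unrestricted supports. We are concerned with accuracies at which the atoms cannot be resolved, and ask how close one can get to them. One auxiliary tool, Lemma E.1, belongs to that literature: it combines unbiased estimation (Dvir et al., 2012) with splitting the support along coordinates (Wigderson and Yehudayoff, 2012). The passage from low-variance estimators to a modulus of continuity is classical; see Polyanskiy and Wu (2019).

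## 2 Denoising with strong priors

### 2.1 Noise model and notation

Logarithms are natural unless a base is shown. We write $\ell$ for the Hamming distance, $h$ for the binary entropy, and $\rho=1-2\delta=\tanh\alpha$, with $\alpha>0$. The law of $Y=y_{1:m}$ under the prior $p$ is $q_p$. For $j\le m$, let
$$\mu_{p,j}=\mathbb E_p[x|y_{1:j}].$$
By the binary Tweedie-Miyasawa formula of Bach and Saremi, the score used to sample $y_j$ is $\alpha\mu_{p,j}$.

Consider a single bit, equal to $-1$ with probability $\pi$ and measured $m$ times. Let $e_m(\pi)$ be its Bayes error and $I_m(\pi)$ its mutual information with the measurements. Both are concave, symmetric about $1/2$, and zero at $0$. The number $\Lambda=2m\alpha\rho$ is the Kullback-Leibler divergence between the laws of the measurements given the two values of the bit. Define
$$\kappa_m=\sup_{0<\pi\le1/2}\frac{e_m(\pi)}{I_m(\pi)}.$$

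We use two elementary bounds:
$$I_m(\pi)\le\Lambda\pi,\qquad I_m(1/2)\le m(\alpha\rho-\log\cosh\alpha)\le\Lambda/4.\tag{1}$$
The first bounds mutual information by the average divergence to the law given $+1$. The second uses subadditivity, and $\log\cosh\alpha\ge\alpha\rho/2$, which follows from concavity of $\tanh$ on $[0,\infty)$.

### 2.2 Denoising performance

**Lemma 2.1 (Entropy bound).** *For every prior $p$,*
$$W(p,\text{law of }\hat x)\le\mathbb E\,\ell(x,\hat x)\le\min\{d\,e_m(1/2),\ \kappa_mH(p)\}.$$

*Proof.* Let $Y^i$ be the measurements of coordinate $i$, let $Y^{-i}$ be all the others, and set $\pi_i=\mathbb P(x_i=-1|Y^{-i})$. Given $Y^{-i}$, the pair $(x_i,Y^i)$ is the one-bit problem with prior $\pi_i$. Thus $\mathbb P(\hat x_i\ne x_i)=\mathbb E\,e_m(\pi_i)$. This is at most $e_m(1/2)$, and also at most
$$\kappa_m\,\mathbb E\,I_m(\pi_i)=\kappa_m\big[H(Y^i|Y^{-i})-H(Y^i|x_i)\big].$$
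The brackets sum to at most $H(Y)-H(Y|x)\le H(p)$. ∎

The constant can be evaluated as follows (see Appendix A).

**Lemma 2.2 (Value of the constant).** *We have*
$$\kappa_1=\frac{\delta}{h(2\delta(1-\delta))-h(\delta)},\qquad 1\le\Lambda\kappa_m\le2.$$
*Moreover, $\Lambda\kappa_m\to1$ as $\Lambda\to\infty$, uniformly in $(\alpha,m)$.*

**A correction.** Lemma 2.4 of Bach and Saremi states the bound $de^{-m\alpha}$. The Chernoff computation in its proof gives $d(\cosh\alpha)^{-m}$, and the last step uses $\log\cosh\alpha\le\alpha$ in the wrong direction. For a counterexample, take $d=1$, $\pi=1/4$, $m=\lceil\alpha^{-3/2}\rceil$ and $\alpha\to0$. Then $\Lambda\to0$, so $\hat x=1$ with probability tending to one. Hence $W\to1/4$, while $e^{-m\alpha}\to0$.

### 2.3 Hidden codebooks

Our examples have low entropy but, after noise, look like a mixture of two product distributions. Throughout, $\alpha$ and $m$ are fixed when $d\to\infty$. The entropy budget $B$ may depend on $d$, and is bounded away from zero.

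Fix $\pi\in(0,1/2]$ and $I_m(\pi)<R<R'$. Let $\nu$ be the law of $d$ independent bits, each equal to $-1$ with probability $\pi$. Draw $k=\lfloor e^{Rd}\rfloor$ points $x^{(1)},\dots,x^{(k)}$ independently from $\nu$. Writing $[x]$ for a point mass, set
$$w=\min\Big\{1,\frac{B}{R'd}\Big\},\qquad p=(1-w)[1_d]+\frac wk\sum_{l=1}^k[x^{(l)}],\qquad p^0=(1-w)[1_d]+w\nu.\tag{2}$$

**Lemma 2.3 (Hidden codebooks).** *There is $c>0$ such that, for large $d$, we have $H(p)\le B$ and, with probability at least $1-e^{-cd}$,*
$$\|q_p-q_{p^0}\|_1\le e^{-cd},\qquad\max_{j\le m}\mathbb E_{q_p}\|\mu_{p,j}-\mu_{p^0,j}\|_1\le e^{-cd}.$$

These priors show that Lemma 2.1 is sharp. Both proofs are in Appendix B.

**Proposition 2.4 (Worst case of the sign denoiser).** *For $m=1$,*
$$\sup_{H(p)\le B}W(p,\text{law of }\hat x)=(1+o(1))\min\{\delta d,\kappa_1B\}.$$
*For every $m$, if $B=o(d)$, then $\sup_{H(p)\le B}\mathbb E\,\ell(x,\hat x)=(1+o(1))\kappa_mB$.*

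## 3 Sampling beyond the sign denoiser

The exact law $q_p$ determines $p$. A limit that holds for all methods must therefore come from errors in the walk and in the learned scores.

**Assumptions.** Let $\operatorname{Hel}(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. An *$\epsilon$-description* of $p$ consists of a law $\tilde q$ on $m$ measurements and functions $\tilde s_j$ of $y_{1:j}$ such that
$$\operatorname{Hel}(\tilde q,q_p)\le\epsilon,\qquad\sum_{j=1}^m\mathbb E_{q_p}\|\tilde s_j-\alpha\mu_{p,j}\|_2^2\le\epsilon^2.\tag{3}$$
The second quantity is $\alpha^2$ times the excess least-squares denoising loss. A *sampler* is any map $\mathcal A$ from descriptions to laws on $\{-1,1\}^d$. It may know $\alpha$, $m$, $\epsilon$ and the class $\mathcal P$ of priors. The minimax error is
$$\mathcal R(\mathcal P,\epsilon)=\inf_{\mathcal A}\ \sup_{p\in\mathcal P}\ \sup_{(\tilde q,\tilde s)\text{ satisfying (3)}}W\big(p,\mathcal A(\tilde q,\tilde s)\big).$$
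This covers randomized jumps, iterated denoising, and explicit deconvolution.

### 3.1 Priors with small entropy

For $0<\pi\le1/2$, let $\Delta_m(\pi)\in(0,\pi)$ solve $h(\Delta)=h(\pi)-I_m(\pi)$. The next result is proved in Appendix C.

**Proposition 3.1 (Lower bound for all samplers).** *Let $\mathcal P=\{p:H(p)\le B\}$. If $\epsilon\ge e^{-o(d)}$, then for each fixed $\pi\in(0,1/2]$,*
$$\mathcal R(\mathcal P,\epsilon)\ge(1-o(1))\,\Delta_m(\pi)\min\Big\{d,\frac B{I_m(\pi)}\Big\}.$$
*Conversely, for all $d$ and $\epsilon$, drawing $Y\sim\tilde q$ and returning $\operatorname{sign}\tilde s_m(Y)$ has error at most*
$$\min\{d\,e_m(1/2),\kappa_mB\}+\epsilon(d+\sqrt d/\alpha).$$

In the following discussion we take $e^{-o(d)}\le\epsilon=o(1/d)$, so that the last term vanishes. For $B=o(d)$, the minimax error is asymptotically between $\underline\kappa_mB$ and $\kappa_mB$, where
$$\underline\kappa_m=\sup_{0<\pi\le 1/2}\frac{\Delta_m(\pi)}{I_m(\pi)}.$$

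**Lemma 3.2 (Room for improvement).** *We have $\Lambda\underline\kappa_m\ge\max\{1,2-\sqrt{2\Lambda}\}$. Hence $\kappa_m/\underline\kappa_m\le2$, and this ratio tends to one as $\Lambda\to0$ and as $\Lambda\to\infty$.*

*Proof.* Concavity of $h$ and Eq. (1) give $(\pi-\Delta_m(\pi))h'(\pi)\le\Lambda\pi$. Thus $\Delta_m(\pi)/\pi\to1$ as $\pi\to0$, and $\underline\kappa_m\ge1/\Lambda$. At $\pi=1/2$, Pinsker's inequality gives $2(1/2-\Delta_m)^2\le I_m(1/2)\le\Lambda/4$, which yields the second bound. Fano's inequality gives $\underline\kappa_m\le\kappa_m$, and Lemma 2.2 completes the proof. ∎

For priors of bounded entropy, the worst-case error therefore decays only as $1/m$, whatever the sampler. Two further consequences concern the bounds that ignore the prior.

* For $m=1$ we have $\Delta_1(1/2)=e_1(1/2)=\delta$. The minimax error is thus $(1+o(1))\delta d$ as soon as $B\ge dI_1(1/2)$, and in particular for $B\ge\alpha^2d/2$.
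* For unrestricted priors, the error per coordinate is asymptotically between $\Delta_m(1/2)$ and $e_m(1/2)$. Since $h(t)\ge\min\{t,1-t\}$, we have $h(\Delta_m(1/2))\ge e_m(1/2)$. By Cramér's theorem, both bounds are $(\cosh\alpha)^{-m(1+o(1))}$ as $m\to\infty$. No sampler achieves the rate $e^{-m\alpha}$.

### 3.2 Priors with few atoms

Let $\mathcal P_k$ be the set of priors with at most $k$ atoms. In this section,
$$k\ge4,\qquad D=\log_2(2k),\qquad\alpha\le1,\qquad v=\frac1{m\alpha^2},\qquad0<\epsilon\le1,$$
and $c,C$ are positive absolute constants. The two results below are non-asymptotic, and are proved in Appendices D and E.

**Proposition 3.3 (Lower bound, few atoms).** *If $k$ is a power of two and $d\ge vD$, then*
$$\mathcal R(\mathcal P_k,\epsilon)\ge c\Big(d\epsilon+\Big\lfloor\frac{v\epsilon^{2/D}}{200}\Big\rfloor+D\Big\lfloor\frac{v\epsilon^{5/D}}{200}\Big\rfloor\Big).$$

**Proposition 3.4 (Upper bound, few atoms).** *For $p,p'\in\mathcal P_k$ and $\eta=\operatorname{Hel}(q_p,q_{p'})$,*
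$$W(p,p')\le C\big(d\eta+vD\eta^{2/D}\big).$$
*Consequently, $\mathcal R(\mathcal P_k,\epsilon)\le2C(d\epsilon+vD\epsilon^{2/D})$.*

Under the assumptions of Proposition 3.3, suppose that $\epsilon\ge k^{-a}$ and $v\ge200\cdot32^a$. Then the minimax error is of order $d\epsilon+v\log k$, with constants depending only on $a$. The term $v\log k$ is the error given by Lemma 2.1, so reducing its order requires superpolynomial accuracy.

Whenever $v\epsilon^{2/D}\ge200$, the two bounds differ by a factor $O(\log k)$. Taking $d=\lceil vD\rceil$, then $v\to\infty$, then $\epsilon\to0$ shows that the exponent $2/D$ cannot be increased, even if $C$ may depend on $k$.

At the noise level $\alpha=1/(4\sqrt d)$, where Bach and Saremi prove contraction, we have $v=16d/m$. The sign denoiser then has error $O(\log k/m)$ per coordinate. The number of measurements needed for a fixed error per coordinate is thus governed by $\log k$ and not by $d$.

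## 4 Comparison with Gaussian noise

For Gaussian noise of variance $\sigma^2$, the one-bit divergence is $2/\sigma^2$. Matching it with $\Lambda$ gives $\sigma^2=1/(m\alpha\tanh\alpha)$. At high noise, the signal in one Bernoulli measurement is therefore $\alpha^2$, although $\alpha$ is the inverse variance in the formula for the denoiser.

Lemma 2.1 holds for Gaussian noise, with differential entropies, and its constant is at most $\sigma^2$. Indeed, the one-bit information is at least $\mathrm{mmse}/(2\sigma^2)$ (Guo et al., 2005), and the mmse is at least twice the Bayes error. Apart from this lemma, Appendix E uses only conditionally independent unbiased estimates of the coordinates, with variance at most $v$. Proposition 3.4 thus holds for Gaussian noise with $v=\sigma^2$.

For $k$ atoms placed freely on an interval, the corresponding exponent is $1/(2k-1)$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Since $\ell$ is a multiple of the squared Euclidean distance, ours is $1/\log_2(2k)$ in the same units.

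## 5 Numerical values

We evaluate the constants for $m=1$ at the four noise levels of the MNIST experiments of Bach and Saremi. The last row is $\max\{\delta/I_1(1/2),1/\Lambda\}$, a lower bound on $\underline\kappa_1$.

| $\alpha$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Sign denoiser, $\kappa_1$ | 13.25 | 3.06 | 0.802 | 0.287 |
| Any sampler, at least | 12.46 | 2.42 | 0.656 | 0.259 |

At these levels, no sampler lowers the worst-case error per unit of entropy by more than 21%.

## 6 Conclusion

A strong prior replaces the dimension by the entropy in the error of the jump. Under an entropy constraint alone, little more can be gained by any sampler. Under a support constraint more can be gained, at a rate with exponent $2/\log_2(2k)$ in the accuracy.

Three questions remain open: (1) the exact minimax constant at intermediate $\Lambda$, which we determine within a factor of two; (2) the gap of at most $O(\log k)$ between Propositions 3.3 and 3.4 at superpolynomial accuracy; (3) whether Proposition 3.4 can be attained efficiently, since our sampler searches over all priors with $k$ atoms.

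## A Proof of Lemma 2.2

**One measurement.** On $[0,1/2]$ we have $e_1(\pi)=\min\{\pi,\delta\}$ and $I_1(\pi)=h(\delta+\rho\pi)-h(\delta)$. As $I_1$ is increasing and $I_1(\pi)/\pi$ is decreasing, the ratio is largest at $\pi=\delta$. This gives $\kappa_1$. By Jensen's inequality,
$$I_1(\delta)=\int_\delta^{\delta+\rho\delta}2\operatorname{atanh}(1-2u)\,du\ge2\rho\delta\operatorname{atanh}\frac{\rho+\rho^2}2\ge\alpha\rho\delta.$$
The last step uses $\tanh(\alpha/2)=\rho/(1+\sqrt{1-\rho^2})$ and $(1+\rho)(1+\sqrt{1-\rho^2})\ge2$. Thus $\kappa_1\le1/(\alpha\rho)$.

**Several measurements.** For a bit $\xi$, apply the case $m=1$ conditionally on $y_{1:m-1}$. This gives $e_m(\pi)\le\kappa_1I(\xi;y_m|y_{1:m-1})$. The terms
$$I(\xi;y_j|y_{1:j-1})=H(y_j|y_{1:j-1})-h(\delta)$$
are nonincreasing in $j$ by exchangeability, and they sum to $I_m(\pi)$. Hence $\kappa_m\le\kappa_1/m\le2/\Lambda$. For small $\pi$ we have $e_m(\pi)=\pi$, so Eq. (1) gives $\kappa_m\ge1/\Lambda$.

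**Large $\Lambda$.** Let $L=-2\alpha\sum_jy_j$ be the log-likelihood ratio, and take expectations given $\xi=-1$. Its mean is $\Lambda$ and its variance is $4m\alpha^2/\cosh^2\alpha\le2\Lambda$. Concavity of $u\mapsto\log\cosh\sqrt u$ gives the inequality of Kearns and Saul (1998):
$$\mathbb Ee^{-sL}=\Big(\frac{\cosh((1-2s)\alpha)}{\cosh\alpha}\Big)^m\le e^{-s(1-s)\Lambda}.$$
Using $\min\{a,b\}\le a^{1-s}b^s$ for $s\in[0,1]$, we get $e_m(\pi)\le\pi^{1-s}e^{-s(1-s)\Lambda}$. Take $\Lambda$ large, $s=\sqrt{\log\Lambda/\Lambda}$ and $\pi_0=e^{-(1-2s)\Lambda}$.

For $\pi\in[\pi_0,1/2]$, this gives $e_m(\pi)\le\pi/\Lambda$. In particular $I_m(1/2)\ge1/2$ by Fano's inequality, so $I_m(\pi)\ge\pi$ by concavity. The ratio $e_m/I_m$ is thus at most $1/\Lambda$.

For $\pi\le\pi_0$, the ratio is at most $\pi_0/I_m(\pi_0)$. Keeping only the divergence corresponding to $\xi=-1$ in the mutual information,
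$$\frac{I_m(\pi_0)}{\pi_0}\ge-\mathbb E\log(\pi_0+e^{-L})\ge\mathbb E\min\{(1-2s)\Lambda,L\}-\log2\ge(1-2s)\Lambda-\sqrt{2\Lambda}-\log2.$$
The right side is $(1-o(1))\Lambda$. ∎

## B Proofs of Lemma 2.3 and Proposition 2.4

**Entropy.** We have $H(p)\le h(w)+wRd\le w(\log(e/w)+Rd)$. Since $\log(1/w)=O(\log d)$, this is at most $wR'd\le B$ for large $d$.

**Noisy law.** This is the standard soft-covering argument. Let $G(x,Y)=\mathbb P(Y|x)/q_\nu(Y)$, so that
$$\|q_p-q_{p^0}\|_1=w\,\mathbb E_{Y\sim q_\nu}\Big|\frac1k\sum_lG(x^{(l)},Y)-1\Big|.$$
Split $G$ at $T=\exp(d(I_m(\pi)+R)/2)$. For independent $x\sim\nu$ and $Y\sim q_\nu$, the second moment of $G1_{G\le T}$ is at most $T$. Averaging over the codebook gives
$$\mathbb E\|q_p-q_{p^0}\|_1\le\sqrt{T/k}+2\,\mathbb P(G(x,Y)>T),$$
where in the last probability $Y$ is generated from $x\sim\nu$. There, $\log G$ is a sum of $d$ independent bounded variables of mean $I_m(\pi)$. The first term is exponentially small, and so is the second by Hoeffding's inequality.

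**Scores.** Let $q,q^0$ be the laws of $y=y_{1:j}$, and $\mu,\mu^0$ the posterior means of $x_i$, under $p$ and $p^0$. Let $y'$ be $y$ with the entry $y_{j,i}$ flipped. The flip multiplies the likelihood by $e^{-2\alpha x_iy_{j,i}}$, so
$$q(y')=q(y)\big(\cosh2\alpha-y_{j,i}\,\mu(y)\sinh2\alpha\big).$$
Solving for $q\mu$ gives $\|q\mu-q^0\mu^0\|_1\le\rho^{-1}\|q-q^0\|_1$. Hence $\mathbb E_q|\mu-\mu^0|\le2\rho^{-1}\|q_p-q_{p^0}\|_1$. Summing over $i$ and applying Markov's inequality proves Lemma 2.3. ∎

**Proof of Proposition 2.4.** The upper bounds are Lemma 2.1.

For $m=1$, take $\pi<\delta$ and $R'=I_1(\delta)$ in Eq. (2). Under $\nu$, every posterior mean is at least $\delta-\pi$, whatever the observation. The same then holds under $p^0$. Therefore
$$\mathbb E\,\ell(\hat x,1_d)\le\frac{\mathbb E_{q_p}\|\mu_{p,1}-\mu_{p^0,1}\|_1}{\delta-\pi},$$
whose average over codebooks is $o(1)$. The average of $\mathbb E_p\ell(x,1_d)$ is $w\pi d$. Since $\ell(\cdot,1_d)$ is 1-Lipschitz, some codebook has
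$$W(p,\text{law of }\hat x)\ge w\pi d-o(1)=\frac\pi\delta\min\{\delta d,\kappa_1B\}-o(1).$$
Let $\pi\uparrow\delta$.

For general $m$, the Bayes Hamming risk equals $\frac12(d-\mathbb E_{q_p}\|\mu_{p,m}\|_1)$. On the event of Lemma 2.3, it differs by $o(1)$ from the risk for $p^0$. The latter is at least $wd\,e_m(\pi)$, by concavity of the Bayes risk in the prior. If $B=o(d)$, then $wd=B/R'$ for large $d$. Let $R'\downarrow I_m(\pi)$ and optimize over $\pi$. ∎

## C Proof of Proposition 3.1

**Lower bound.** Use Eq. (2) with $R<h(\pi)$. On the event of Lemma 2.3, the law $q_{p^0}$ and the scores $\alpha\mu_{p^0,j}$ form an $\epsilon$-description of $p$ for large $d$. This follows from $\operatorname{Hel}^2\le\|\cdot\|_1$ and $\|\mu-\mu^0\|_2^2\le2\|\mu-\mu^0\|_1$.

Let $\hat p$ be the output of a sampler on this description. It does not depend on the codebook. Averaging over codebooks, the worst-case error of the sampler is at least $\mathbb E\,W(p,\hat p)-de^{-cd}$.

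Put $x^{(0)}=1_d$. Independently of the codebook, draw an index $M$ that equals $0$ with probability $1-w$ and is otherwise uniform on $\{1,\dots,k\}$. Set $x=x^{(M)}$, and draw $z$ given $x$ and the codebook from an optimal coupling of $p$ and $\hat p$.

Given the codebook, $z$ has law $\hat p$. Thus, for $l\ge1$,
$$\mathbb P(z\mid\text{codebook},M=l)\le\frac kw\,\hat p(z).$$
Let primes denote conditioning on $M\ne0$. Under $\mathbb P'$, the vector $x$ has law $\nu$, and averaging the last display gives $\mathbb P'(z|x)\le(k/w)\hat p(z)$. Hence $I'(x;z)\le\log(k/w)$. By Fano's inequality in each coordinate and concavity of $h$,
$$d\,h(\pi)-\log(k/w)\le H'(x|z)\le d\,h\big(\mathbb E'\ell(x,z)/d\big).$$
With $h^{-1}$ taking values in $[0,1/2]$, we obtain
$$\mathbb E\,W(p,\hat p)\ge w\,\mathbb E'\ell(x,z)\ge wd\;h^{-1}\big(h(\pi)-R-o(1)\big).$$
The factor $wd=\min\{d,B/R'\}$ is bounded away from zero, so $de^{-cd}$ is negligible. Let $R,R'\downarrow I_m(\pi)$.

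**Upper bound.** Total variation is at most $\operatorname{Hel}$, so replacing $\tilde q$ by $q_p$ moves the output law by at most $d\epsilon$ in $W$. Write $\mu=\mu_{p,m}$. When the signs of $\tilde s_{m,i}$ and $\mu_i$ differ, the excess conditional error is $|\mu_i|\le|\mu_i-\tilde s_{m,i}/\alpha|$. By Cauchy-Schwarz, the total excess risk is at most $\epsilon\sqrt d/\alpha$. Lemma 2.1 concludes. ∎

## D Proof of Proposition 3.3

If one description is valid for both $p$ and $p'$, then $\mathcal R\ge W(p,p')/2$. We give one pair for each of the three terms.

**Repeated codes.** Let $\mathcal G$ be a nontrivial group of subsets of $\{1,\dots,D\}$ under symmetric difference. Assume that its nonempty members have size at least $\omega$, where $\omega\ge2D/5$. Write $z^A=\prod_{l\in A}z_l$ and
$$\mathcal C=\{z\in\{-1,1\}^D:z^A=1\text{ for all }A\in\mathcal G\}.$$
Each coset of $\mathcal C$ has $2^D/|\mathcal G|\le k$ elements.

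Let $b=\lfloor v\epsilon^{2/\omega}/200\rfloor$ and $r=b/v\le1$. There is nothing to prove if $b=0$. Otherwise, map $z$ to $x$ by repeating each bit $b$ times and setting the remaining $d-bD$ coordinates to $1$. Let $p^0$ correspond to a uniform $z$, and $p$ to a uniform element of a coset $a\circ\mathcal C$. We claim that the exact description of $p^0$ is an $\epsilon$-description of $p$.

Fix $j\le m$ and set $t_l=\mathbb E_{p^0}[z_l|y_{1:j}]$. Under $p^0$, the posterior of $z$ is a product, and the $t_l$ are independent and centered. Pinsker's inequality and Eq. (1) give
$$\mathbb Et_l^2\le2I_{jb}(1/2)\le jb\alpha^2\le r.$$

The density of $p$ with respect to $p^0$ is $\sum_{A\in\mathcal G}a^Az^A$. The likelihood ratio of $y_{1:j}$ is therefore $F=\sum_{A\in\mathcal G}a^At^A$. Likewise, $t_l'=\mathbb E_p[z_l|y_{1:j}]$ satisfies
$$F\,(t_l'-t_l)=(1-t_l^2)F_l,\qquad F_l=\sum_{A\in\mathcal G,\,A\ni l}a^At^{A\setminus\{l\}}.$$
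The monomials are orthogonal under $p^0$, so
$$\mathbb E(F-1)^2\le2^Dr^\omega,\qquad\mathbb EF_l^2\le2^Dr^{\omega-1}.$$
For $j=m$, the first quantity bounds $\operatorname{Hel}^2(q_p,q_{p^0})$.

For the scores, separating the cases $F\ge1/2$ and $F<1/2$ gives
$$F\,(t_l'-t_l)^2\le2F_l^2+8(F-1)^2.$$
The score error in Eq. (3) is thus at most
$$m\alpha^2bD\cdot10\cdot2^Dr^{\omega-1}=10D\,2^Dr^\omega\le8^Dr^\omega\le(200r)^\omega\le\epsilon^2,$$
using $D\ge3$ and $\omega\ge2D/5$. This also bounds $\operatorname{Hel}^2$, and the claim follows.

The priors associated with $\mathcal C$ and $a\circ\mathcal C$ are at distance $W\ge b\,\ell(a,\mathcal C)$. We now choose $\mathcal G$.

**Second term.** Take $\mathcal G=\{\emptyset,\{1,\dots,D\}\}$ and $\omega=D$. The two cosets are the two parity classes, at distance one.

**Third term.** Take $\omega=2D/5$ and $\mathcal G$ maximal, as in the Gilbert-Varshamov argument. The balls of radius $\omega$ around its elements cover all subsets, since otherwise $\mathcal G$ could be enlarged. Hence $|\mathcal G|\ge e^{D(\log2-h(2/5))}$.

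Let $\varrho=\max_a\ell(a,\mathcal C)$. The balls of radius $\varrho$ around $\mathcal C$ cover the cube, so each has at least $|\mathcal G|$ points. Thus either $\varrho\ge D/2$ or $h(\varrho/D)\ge\log2-h(2/5)$. In both cases $\varrho\ge cD$.

**First term.** Let $x=z1_d$ for a single bit $z$, with mean $0$ under $p^0$ and mean $\gamma=\epsilon/2$ under $p$. Both priors are in $\mathcal P_k$, and $W(p,p^0)=d\epsilon/4$.

With the notation above, $F=1+\gamma t\ge1/2$ and $F(t'-t)=\gamma(1-t^2)$. The Hellinger distance is at most $\gamma$. Also, $\mathbb E(1-t^2)^2\le\mathbb E\sqrt{1-t^2}=(\cosh\alpha)^{-jd}$. The score error is therefore at most
$$2\gamma^2\alpha^2d\sum_{j\ge1}(\cosh\alpha)^{-jd}=\frac{2\gamma^2\alpha^2d}{(\cosh\alpha)^d-1}\le4\gamma^2=\epsilon^2.$$
So the exact description of $p^0$ is again valid for $p$. ∎

## E Proof of Proposition 3.4

We estimate a Lipschitz function of $x$ from the measurements, with a bias that we can choose and a controlled variance. The estimator interpolates on random subsets of coordinates, at several scales.

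### E.1 Interpolation

For a multilinear polynomial $P$ and $\tau>0$, define the norm
$$\|P\|_\tau=\max_{x\in\{-1,1\}^d}\Big(\sum_{A\subseteq\{1,\dots,d\}}\tau^{|A|}(\partial_AP(x))^2\Big)^{1/2}.$$

**Lemma E.1.** *Let $\tau\ge1$ and $\beta=\log_2(1+\sqrt\tau)$. Every real function $\varphi$ on a nonempty set $S\subseteq\{-1,1\}^d$ has a multilinear extension $P$ with $\|P\|_\tau\le|S|^\beta\|\varphi\|_\infty$.*

*Proof.* Assume $\|\varphi\|_\infty\le1$ and use induction on $d$, the case $d=0$ being immediate. Let $S_\pm\subseteq\{-1,1\}^{d-1}$ be the slices $x_d=\pm1$, with functions $\varphi_\pm$. If one is empty, ignore the last coordinate. Otherwise assume by symmetry that $s=|S_+|/|S|\ge1/2$, and set
$$a=s^\beta,\qquad b=(1-s)^\beta,\qquad\lambda=\frac{a-b}{a+b},\qquad\zeta=(1-\lambda)a=(1+\lambda)b.$$

Extend $\varphi_+$ by zero to $S_+\cup S_-$. By induction, choose

* $P_0$ extending $\lambda\varphi_+$ from $S_+\cup S_-$;
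* $P_+$ extending $(1-\lambda)\varphi_+$ from $S_+$;
* $P_-$ extending $\varphi_--\lambda\varphi_+$ from $S_-$.

Then $\|P_0\|_\tau\le\lambda|S|^\beta$ and $\|P_\pm\|_\tau\le\zeta|S|^\beta$. The polynomial
$$P=P_0+\frac{1+x_d}2P_++\frac{1-x_d}2P_-$$
extends $\varphi$. Separating the sets $A$ according to whether they contain $d$ gives
$$\|P\|_\tau^2\le|S|^{2\beta}\big[(\lambda+\zeta)^2+\tau\zeta^2\big].$$

Since $1-(\lambda+\zeta)^2=\zeta^2(a^{-1}-1)(b^{-1}+1)$, it suffices to show $(a^{-1}-1)(b^{-1}-1)\ge\tau$. With $r=(1-s)/s$, this product equals
$$\beta^2\int_0^1(1+rt)^{\beta-1}dt\int_0^1(1+t/r)^{\beta-1}dt\ \ge\ \Big(\beta\int_0^1(1+t)^{\beta-1}dt\Big)^2=(2^\beta-1)^2=\tau.$$
Here we used Cauchy-Schwarz, $(1+rt)(1+t/r)\ge(1+t)^2$, and $\beta\ge1$. ∎

Let $N=2k=2^D$. For $|S|\le N$ and any $\tau>0$, we deduce that there is an extension satisfying, at every vertex $x$,
$$\sum_{A\ne\emptyset}\tau^{|A|}(\partial_AP(x))^2\le N^2\max\{\tau,\tau^D\}\,\|\varphi\|_\infty^2.\tag{4}$$
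For $\tau\ge1$, use $N^\beta=(1+\sqrt\tau)^D\le N\tau^{D/2}$. For $\tau<1$, use the extension for the parameter $1$.

### E.2 Averaging over subsets of coordinates

Let $S$ be the union of the supports of $p$ and $p'$. Set $u=(y_1+\dots+y_m)/(m\rho)$. Given $x$, the coordinates of $u$ are independent, with mean $x_i$ and variance $1/(m\sinh^2\alpha)\le v$. Taylor expansion at $x$ shows that every multilinear $Q$ satisfies
$$\mathbb E[Q(u)|x]=Q(x),\qquad\operatorname{var}(Q(u)|x)\le\sum_{A\ne\emptyset}v^{|A|}(\partial_AQ(x))^2.$$

Let $J$ be a random set of coordinates with $\mathbb P(A\subseteq J)\le\theta^{|A|}$ for all $A$. Let $\varphi$ be a random function on $S$, with finitely many realizations, that depends on $x$ only through $x_J$. Apply Eq. (4) with $\tau=v\theta$ to the projection of $S$ on $J$. This gives a random polynomial $P$ in the variables of $J$, and we set $Q=\mathbb EP$.

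As $\partial_AP=0$ unless $A\subseteq J$, Cauchy-Schwarz gives $(\partial_AQ)^2\le\theta^{|A|}\,\mathbb E(\partial_AP)^2$. Thus $Q=\mathbb E\varphi$ on $S$, and
$$\operatorname{var}(Q(u)|x)\le N^2\max\{v\theta,(v\theta)^D\}\;\mathbb E\|\varphi\|_\infty^2.\tag{5}$$

### E.3 Summing over scales

By Kantorovich duality, $W(p,p')=\mathbb E_pf-\mathbb E_{p'}f$ for a 1-Lipschitz $f$ with values in $[0,d]$. Let $T_1,\dots,T_d$ be independent standard exponential variables, and let $J_\theta=\{i:T_i\le\theta\}$. For $x\in S$, define
$$f_\theta(x)=\min\{f(x'):x'\in S,\ x'_{J_\theta}=x_{J_\theta}\}.$$
This is nondecreasing in $\theta$. Moreover $0\le f-f_\theta\le Z_\theta$, where $Z_\theta$ is the largest distance between two points of $S$ that agree on $J_\theta$. A union bound gives $\mathbb P(Z_\theta>z)\le N^2e^{-\theta z}$, so
$$(\mathbb EZ_\theta^2)^{1/2}\le\frac{2\log N+\sqrt2}\theta\le\frac{2D}\theta.$$

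Let $\theta_l=2^l/d$, fix $L\ge0$, and put $\theta=\theta_L$. Write
$$f_\theta=f_{\theta_0}+\sum_{l=1}^L(f_{\theta_l}-f_{\theta_{l-1}}).$$
The term of index $l$, including $l=0$, depends on $x$ only through the coordinates in $J_{\theta_l}$. Its supremum norm has root mean square at most $4D/\theta_l$.

Apply Eq. (5) to each term and add the polynomials. The sum $Q$ equals $\mathbb Ef_\theta$ on $S$, so $0\le Q\le d$ and $0\le f-Q\le2D/\theta$ there. Since $D\ge3$, summing two geometric series gives
$$\sqrt{\operatorname{var}(Q(u)|x)}\le4DN\sum_{l=0}^L\frac{(v\theta_l)^{1/2}+(v\theta_l)^{D/2}}{\theta_l}\le14DN\Big(\sqrt{vd}+\frac{(v\theta)^{D/2}}\theta\Big).$$

By Cauchy-Schwarz,
$$|\mathbb E_{q_p}Q(u)-\mathbb E_{q_{p'}}Q(u)|\le\eta\big(\|Q(u)\|_{L^2(q_p)}+\|Q(u)\|_{L^2(q_{p'})}\big).$$
Combining these bounds,
$$W(p,p')\le\frac{2D}\theta+2d\eta+28\eta DN\Big(\sqrt{vd}+\frac{(v\theta)^{D/2}}\theta\Big).\tag{6}$$

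### E.4 Choice of the last scale

If $\eta=0$, let $L\to\infty$ in Eq. (6).

Suppose that $0<\eta\le N^{-3}$. Define $\theta_*$ by $\eta N(v\theta_*)^{D/2}=1$, that is, $1/\theta_*=4v\eta^{2/D}$. If $\theta_*<1/d$, then $W\le d\le4v\eta^{2/D}$. Otherwise choose $L$ with $\theta_*/2<\theta\le\theta_*$. The two terms of Eq. (6) that involve $\theta$ then sum to at most $30D/\theta\le240vD\eta^{2/D}$. For the remaining term,
$$28\eta DN\sqrt{vd}\le14d\eta+14vD\cdot\eta DN^2,\qquad\eta DN^2\le\eta N^3\le(\eta N^3)^{2/D}=64\eta^{2/D}.$$
This gives the stated bound.

Suppose finally that $\eta>N^{-3}$, so that $\eta^{2/D}\ge1/64$. Apply the sign denoiser of the prior $(p+p')/2$ under both $p$ and $p'$. By Lemmas 2.1 and 2.2, its two Hamming risks sum to at most $4\log N/\Lambda$. This is at most $CvD$, because $\Lambda\ge2\tanh(1)/v$ for $\alpha\le1$. The two output laws are within $\eta$ in total variation. Hence $W(p,p')\le CvD+d\eta$, which again gives the stated bound.

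For the minimax statement, let the sampler return any $p'\in\mathcal P_k$ with $\operatorname{Hel}(\tilde q,q_{p'})\le\epsilon$. The true prior is one such choice, and every choice has $\eta\le2\epsilon$. ∎
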